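\documentclass[1p,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Qin}{Q^{\mathrm{in}}}
\newcommand{\Qout}{Q^{\mathrm{out}}}
\newcommand{\xout}{\xi^{\mathrm{out}}}
\newcommand{\PR}{\mathcal{P}_{\mathrm{R}}}
\newcommand{\JR}{J_{\mathrm{R}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Convex optimization of bioprocesses over all flow rates and interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We optimize a bioprocess over its flow rates, tank volumes, and interconnection. Both the bilinear mass flows and the microbial growth make this problem nonconvex. We show that under quasiconcave kinetics it reduces to a single line of tanks with step feed. For one reaction and any number of influents, every network of $s$ tanks can be replaced by such a line with at most $s$ tanks, the same effluent, and no more volume. A convex program with $n$ stages bounds the volume of all networks from below and yields a design within a factor $1+O(1/n)$ of the bound. It is a second-order cone program for Monod, Haldane, Contois, and interactive growth, all with variable biomass. We prove counterparts for several reactions and for transient operation, and a converse that shows when a single line is not optimal.
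\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
We optimize a network of biochemical reactors in which the flow rates, the tank volumes, and the pipes are all decision variables. The network receives any number of influents and may contain parallel branches, recirculation, and diffusion. A typical goal is to meet an effluent standard with the least volume. There are two obstacles: the mass flows are products of flow rates and concentrations, and the growth kinetics are usually not concave. We show that both can be removed at once for the standard growth laws.

Our starting point is the convex relaxation of Taylor, Rapaport, and Dochain~\cite{TRD}, which extends~\cite{TR}. It requires fixed flow rates and concave kinetics, so it covers Monod growth only when the biomass is frozen. Variable flows have been treated by integer programming~\cite{TR}, alternating minimization~\cite{Tan}, and linearization~\cite{Taylor25}. Variable biomass has been treated by convex envelopes~\cite{TR}. None of these methods is guaranteed to reach the global optimum over continuous flow rates.

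Two other bodies of work are related. The first designs bioreactors with a given layout, such as tanks in series~\cite{Gooijer}, two interconnected tanks~\cite{HRT,HD}, or tanks coupled by diffusion~\cite{Haidar,Crespo}. With one reaction and one influent the state is one-dimensional, and the best design can be read from a graph~\cite{Bischoff}. The second is reactor network synthesis. Attainable region theory gives geometric necessary conditions for optimality~\cite{Glasser,Feinberg}, and the linear programs of~\cite{Burri} discretize the state space, so that their size is exponential in its dimension. The closest earlier idea is Zwietering's maximum mixedness reactor~\cite{Zwietering}, which merges fluid with the same remaining residence time. For a given residence time distribution, it maximizes the conversion of a single reaction with concave rate~\cite{Chauhan}. We merge fluid by other features of its future path, and this allows us to drop concavity.

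We call a single line of tanks with step feed a \emph{cascade}. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{relax}, we formulate two convex relaxations of the design problem. For standard kinetics they are second-order cone programs (SOCPs).
\item In Section~\ref{one}, we prove that for one reaction with quasiconcave kinetics, the best network of $s$ tanks is a cascade. The first relaxation finds the optimum over all networks up to a factor $1+O(1/n)$, and this order is sharp.
\item In Section~\ref{several}, we treat several reactions under the growth inequality of~\cite{TRD}. Cascades are optimal if all nonnegative combinations of the rates are quasiconcave. The second relaxation has gap $O(n^{-1}\log^2n)$ for all concave kinetics and for Monod reactions that share a variable biomass. The growth inequality can be made tight when reactions do not compete for substrates and conversion is desirable.
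\item In Section~\ref{necessity}, we prove a converse. In Section~\ref{transient}, we give an exact convex formulation of the relaxed transient problem with concave kinetics.
\end{itemize}

Throughout, all tanks have the same kinetics, and there is no biomass death or settling. If some volumes or pipes are prescribed, our relaxations are still lower bounds, but they need not be tight.

Section~\ref{app} contains two applications. The first is an explicit solution for the gradostat with Monod growth and any number of waste streams. The second is the wastewater model of~\cite{TRD} with variable flows and biomass.

\section{Setup}\label{setup}
\subsection{Network modeling}
Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $|x|=\mathbf 1^{\top}x$ for $x\geq0$. There are $m$ species and $p$ influents. The influent flow rates form the vector $\Qin\in\R^p_+$, scaled so that $|\Qin|=1$. The influent concentrations are the columns of $B\in\R^{m\times p}_+$.

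A network has a finite number $s$ of perfectly mixed tanks. Tank $i$ has volume $V_i\geq0$ and state $\xi_i\in\R^m_+$, and it draws the flows $q_i\in\R^p_+$ from the influents. We require $\sum_iq_i\leq\Qin$, and the remainder goes directly to the outlet. Tank $i$ sends $Q_{ij}\geq0$ to tank $j\neq i$ and $\Qout_i\geq0$ to the outlet. Diffusion is a pair of equal and opposite flows, so it needs no separate notation. As in~\cite{TRD}, let $N_{ij}=Q_{ji}$ for $i\neq j$ and $N_{ii}=-\Qout_i-\sum_jQ_{ij}$.

We will mostly use $A=-N^{\top}$, which acts by
\begin{equation}
(A\psi)_i=\Qout_i\psi_i+\sum_jQ_{ij}(\psi_i-\psi_j).\label{A}
\end{equation}
Networks are outflow connected, i.e., water can reach the outlet from every tank. Then $A$ is a nonsingular M-matrix~\cite{Jacquez}, so $(W+A)^{-1}\geq0$ for every nonnegative diagonal $W$.

\subsection{Microbial growth}
There are $r$ reactions, with stoichiometric matrix $\kappa\in\R^{m\times r}$ and kinetics $\phi:\R^m_+\to\R^r_+$. Reaction $j$ \emph{consumes} the species whose entries in column $j$ of $\kappa$ are negative. The dynamics are
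\begin{equation}
V_i\dot\xi_i=\sum_jN_{ij}\xi_j+Bq_i+V_i\kappa\phi(\xi_i).\label{dyn}
\end{equation}
We make two standing assumptions.
\begin{itemize}
\item[(A1)] $\phi$ is continuous, $\phi(\xi)>0$ if $\xi>0$, and $\phi_j(\xi)=0$ if a species consumed by reaction $j$ is absent.
\item[(A2)] There is an $\eta\geq0$ with $\kappa^{\top}\eta\leq-\mathbf 1$.
\end{itemize}
The second says that every reaction lowers some weighted pollutant load. With $L=\max_l(B^{\top}\eta)_l$, it gives
\begin{equation}
u\geq0,\quad E\geq0,\quad Bu+\kappa E\geq0\quad\Longrightarrow\quad|E|\leq L|u|.\label{L}
\end{equation}
In particular, the set $\Xi=\{Bu+\kappa E\geq0:\ u\geq0,\ E\geq0,\ |u|=1\}$ is compact.

\subsection{Objectives}
We call $T_i=V_i\phi(\xi_i)$ the \emph{conversion} of tank $i$, and write $T=\sum_iT_i$ and $V=\sum_iV_i$. In steady state the effluent has concentrations $\xout(T)=B\Qin+\kappa T$. We minimize $V+\mathcal F(T)$ subject to $T\in\Omega$. Here $\mathcal F$ is convex and continuous, and $\Omega$ is a nonempty, closed, convex subset of $\{T\geq0:\xout(T)\geq0\}$. This covers effluent limits, penalties on substrate outflow, effluent setpoints, and biogas production.

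\subsection{Problem statement}
The design problem is
\begin{subequations}
\begin{align}
\mathcal P\quad&\inf\;V+\mathcal F(T)\\
\textrm{such that}\quad&T_i=V_i\phi(\xi_i),\label{growth}\\
&0=\sum_jN_{ij}+|q_i|,\label{water}\\
&0=\sum_jN_{ij}\xi_j+Bq_i+\kappa T_i,\quad i=1,\dots,s,\label{mass}\\
&T\in\Omega.
\end{align}
\end{subequations}
The infimum, denoted $J$, is over all $s$, all networks, and all of their steady states.

Following~\cite{TRD}, we also consider the problem $\PR$ in which (\ref{growth}) is replaced by
\begin{equation}
0\leq T_i\leq V_i\phi(\xi_i).\label{growthR}
\end{equation}
Its value is $\JR\leq J$. Because the flows are variable, $\PR$ is still nonconvex. If $r=1$, then $\JR=J$, since a tank can be shrunk until (\ref{growthR}) is an equality. In both problems all states lie in $\Xi$, as one sees by multiplying (\ref{water}) and (\ref{mass}) by $-N^{-1}\geq0$.

\section{Convex relaxation}\label{relax}
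In a cascade with $n$ tanks, tank $k$ sends all of its outflow to tank $k+1$, and tank $n$ to the outlet. Any tank may receive any influent. Let $u_k$ and $E_k$ be the total influent and the total conversion of tanks $1,\dots,k$. The balances (\ref{water}) and (\ref{mass}) become
\begin{equation}
\begin{gathered}
0=u_0\leq u_1\leq\dots\leq u_n\leq\Qin,\qquad 0=E_0\leq E_1\leq\dots\leq E_n,\\
Q_k=|u_k|,\qquad M_k=Bu_k+\kappa E_k\geq0,
\end{gathered}\label{cascade}
\end{equation}
where $Q_k$ and $M_k$ are the water and mass flows out of tank $k$. Its state is $x_k=M_k/Q_k\in\Xi$. If $Q_k=0$, then $E_k=0$ and $M_k=0$ by (\ref{L}), and the tank is omitted.

The constraints (\ref{cascade}) are linear. We make the growth convex as well by fixing one scalar per stage in advance. It is not evident that the resulting programs say anything about networks other than cascades; we prove in Section~\ref{exact} that they are relaxations of $\mathcal P$.

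\subsection{One reaction}
Let $r=1$ and let $\phi$ be quasiconcave, i.e., have convex superlevel sets. Then
\[
\mathcal K(\rho)=\{(Q,M):Q>0,\ M\geq0,\ \phi(M/Q)\geq\rho\}\cup\{0\}
\]
is a convex cone. Suppose that $\phi(\xout(T))\geq\underline\rho>0$ on $\Omega$, and let $\phi\leq\bar\rho$ on $\Xi$. We assign to stage $k$ the reaction rate
\[
\rho_k=\bar\rho\,\gamma^{-k},\qquad\gamma=(\bar\rho/\underline\rho)^{1/n}.
\]
The first relaxation, whose value we denote $J_1$, is
\begin{align*}
\mathcal P_1\quad&\min\;\sum_{k=1}^n\frac{E_k-E_{k-1}}{\rho_{k-1}}+\mathcal F(E_n)\\
\textrm{such that}\quad&(Q_k,M_k)\in\mathcal K(\rho_k),\quad k=1,\dots,n,\\
&(\ref{cascade}),\quad E_n\in\Omega.
\end{align*}

In the examples below, $S$ and $X$ are substrate and biomass concentrations, and $M^S$ and $M^X$ are their mass flows. In a constraint of the form $ab\geq c^2$, both factors are understood to be nonnegative, which makes it a second-order cone (SOC) constraint~\cite{Lobo}.

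\begin{example}[Monod and Haldane growth]
If $\phi=\mu SX/(k_{\rm M}+S+S^2/k_{\rm I})$, the cone constraint is
\[
M^S\left(\mu M^X/\rho-Q-M^S/k_{\rm I}\right)\geq k_{\rm M}Q^2.
\]
Monod growth is the case $k_{\rm I}=\infty$.
\end{example}

\begin{example}[Contois growth]
If $\phi=\mu SX/(k_{\rm C}X+S)$, the cone constraint is
\[
\left(\mu M^S-\rho k_{\rm C}Q\right)\left(\mu M^X-\rho Q\right)\geq k_{\rm C}\rho^2Q^2.
\]
\end{example}

\begin{example}[Interactive growth]
For $g(S)=S/(k_{\rm M}+S)$ and $Z\geq0$, the inequality $Z\leq Qg(M^S/Q)$ is equivalent to
\begin{equation}
(Q-Z)\left(M^S-k_{\rm M}Z\right)\geq k_{\rm M}Z^2.\label{persp}
\end{equation}
This is the Contois cone of~\cite{TR}, with water in the role of biomass. Now let $\phi=\mu Xg^a(S^a)g^b(S^b)$ have two such factors. The cone constraint consists of (\ref{persp}) for $Z^a\geq0$ and $Z^b\geq0$, together with $\mu M^XZ^aZ^b\geq\rho Q^3$. The last inequality bounds a geometric mean and is SOC representable~\cite{Lobo}.
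\end{example}

\subsection{Several reactions}
Now let $r$ be arbitrary, and suppose that
\begin{equation}
\phi(\xi)=\omega(\xi)g(\xi),\label{factor}
\end{equation}
where the scalar $\omega$ and the entries of $g$ are continuous, nonnegative, and concave on $\R^m_+$.

\begin{example}[Concave kinetics and shared biomass]
The choice $\omega=1$ gives all concave kinetics, as in~\cite{TRD}. The choice $\omega=X$ gives any number of reactions catalyzed by one variable biomass, with Monod or other concave specific rates.
\end{example}

For $0<\epsilon<1$, let $n$ be the least integer with $(1+\epsilon)^{n-1}\geq1/\epsilon$, and let $\Delta_k=\epsilon(1+\epsilon)^{n-1-k}$. The number $\Delta_k$ plays the role of the residence time of stage $k$ multiplied by $\omega$. The second relaxation, whose value we denote $J_2$, is
\begin{align*}
\mathcal P_2\quad&\min\;\sum_{k=1}^{n-1}\frac{\Delta_kQ_k}{\omega(M_k/Q_k)}+\mathcal F(E_n)\\
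\textrm{such that}\quad&E_{k+1}-E_k\leq\Delta_kQ_k\,g(M_k/Q_k),\quad k=1,\dots,n-1,\\
&(\ref{cascade}),\quad E_n\in\Omega.
\end{align*}
Terms with $Q_k=0$ are zero, and otherwise $1/0=\infty$. The nonlinear terms are perspectives of the convex function $1/\omega$ and the concave function $g$, so $\mathcal P_2$ is convex. By (\ref{L}), both relaxations have compact feasible sets. Their objectives are lower semicontinuous, so the minima are attained.

\section{Exactness}\label{exact}
The steady state results rest on one way of turning a network into a cascade. We may think of $\psi^k_i$ below as the share of the influent and conversion of tank $i$ that is moved into the first $k$ tanks of the cascade.

\begin{lemma}\label{key}
Take a feasible point of $\PR$. Let $0=\psi^0\leq\psi^1\leq\dots\leq\psi^n=\mathbf 1$ be vectors in $\R^s$ with $a^k=A\psi^k\geq0$. Then
\[
u_k=\sum_i\psi^k_iq_i,\qquad E_k=\sum_i\psi^k_iT_i
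\]
satisfy (\ref{cascade}), with $E_n=T$, $Q_k=|a^k|$, and $M_k=\sum_ia^k_i\xi_i$.
\end{lemma}
\begin{proof}
Multiply (\ref{water}) and (\ref{mass}) by $\psi^k_i$ and sum over $i$. This gives the formulas for $Q_k$ and $M_k$, and hence $M_k\geq0$. The other inequalities follow from $q_i\geq0$, $T_i\geq0$, and $\sum_iq_i\leq\Qin$.
\end{proof}

Thus $x_k$ is an average of the original states, with weights proportional to $a^k$. Since $A$ is invertible, $Q_k>0$ whenever $\psi^k\neq0$.

\subsection{One reaction}\label{one}
Consider a particle that jumps from tank $i$ to tank $j$ at rate $Q_{ij}$ and leaves at rate $\Qout_i$. For a set $I$ of tanks, let $\psi^I_i$ be the probability that a particle started at $i$ is ever in $I$. Then $0\leq\psi^I\leq\mathbf 1$, $\psi^I=1$ on $I$, and $\psi^I$ increases with $I$. Moreover,
\begin{equation}
(A\psi^I)_i\geq0\ \textrm{ for } i\in I,\qquad(A\psi^I)_i=0\ \textrm{ for } i\notin I.\label{hit}
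\end{equation}
The first relation follows from (\ref{A}), and the second from conditioning on the first jump. For this vector, Lemma~\ref{key} describes the water that is leaving $I$ for the last time, as in the last exit decomposition of a Markov chain~\cite{Kemeny}.

\begin{theorem}\label{Thone}
Let $r=1$ and let $\phi$ be quasiconcave. For every steady state of a network with $s$ tanks, there is a steady state of a cascade with at most $s$ tanks, the same effluent, and no larger volume. Its states lie in the convex hull of the original states.
\end{theorem}
\begin{proof}
Number the tanks so that $\phi(\xi_1)\geq\dots\geq\phi(\xi_s)$, and apply Lemma~\ref{key} with $n=s$ and $\psi^k=\psi^{\{1,\dots,k\}}$. By (\ref{hit}), $x_k$ is a convex combination of $\xi_1,\dots,\xi_k$. Quasiconcavity gives $\phi(x_k)\geq\phi(\xi_k)$.

Give tank $k$ of the cascade the volume $V'_k=\sum_i(\psi^k_i-\psi^{k-1}_i)V_i$. These volumes sum to $V$. Since $\psi^k_i=\psi^{k-1}_i=1$ for $i<k$,
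\[
E_k-E_{k-1}=\sum_{i\geq k}(\psi^k_i-\psi^{k-1}_i)V_i\phi(\xi_i)\leq V'_k\phi(\xi_k)\leq V'_k\phi(x_k).
\]
Now shrink each $V'_k$ until equality holds. The effluent is unchanged because $E_s=T$.
\end{proof}

Recirculation, diffusion, and parallel branches therefore never save volume relative to step feed. The last sentence of the theorem shows that this remains true under a common convex limit on the tank concentrations.

\begin{theorem}\label{Thsocp}
In the setting of $\mathcal P_1$, let $\underline V$ be the first term of the objective at an optimal solution. That solution defines a cascade with at most $n$ tanks that is feasible for $\mathcal P$ and has volume at most $\gamma\underline V$. Moreover,
\[
J_1\leq J\leq J_1+(\gamma-1)\underline V.
\]
In particular, $J_1\leq J\leq\gamma J_1$ if $\mathcal F=0$.
\end{theorem}
\begin{proof}
Take a feasible point of $\mathcal P$. Apply Lemma~\ref{key} with $\psi^k=\psi^{I_k}$ for $1\leq k<n$, where $I_k=\{i:\phi(\xi_i)\geq\rho_k\}$. By (\ref{hit}) and quasiconcavity, $(Q_k,M_k)\in\mathcal K(\rho_k)$ for $k<n$. Raise $u_n$ to $\Qin$. Then $x_n=\xout(T)$, so the constraint for $k=n$ also holds.

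If $\psi^k_i>\psi^{k-1}_i$, then $k=1$ or $i\notin I_{k-1}$. In either case $\phi(\xi_i)\leq\rho_{k-1}$, and so $T_i/\rho_{k-1}\leq V_i$. Therefore
\[
\sum_k\frac{E_k-E_{k-1}}{\rho_{k-1}}=\sum_i\sum_k(\psi^k_i-\psi^{k-1}_i)\frac{T_i}{\rho_{k-1}}\leq V,
\]
which proves $J_1\leq J$.

Conversely, given a solution of $\mathcal P_1$, set $V_k=(E_k-E_{k-1})/\phi(x_k)$. Then (\ref{growth}) holds, and $V_k\leq(E_k-E_{k-1})/\rho_k=\gamma(E_k-E_{k-1})/\rho_{k-1}$.
\end{proof}

The ratio $\gamma$ depends on the data only through $\bar\rho/\underline\rho$, and its order in $n$ is sharp. To see this, take $\phi(S)=S$, $\kappa=-1$, and one influent whose concentration must be divided by $R>1$. Then $\gamma=R^{1/n}$. In a cascade, setting all $u_k=1$ only raises the rates, after which the volume is $\sum_k(S_{k-1}/S_k-1)$, where $S_0$ is the influent concentration. By Theorem~\ref{Thone} and the inequality of arithmetic and geometric means, the best network with $n$ tanks has volume $n(R^{1/n}-1)$. Hence $J=\log R$, and no network with $n$ tanks achieves a ratio below $1+(\log R)/(2n)$.

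We next show that the optimal steady state is stable. A \emph{bypass} leads part of the stream entering a tank of a cascade around that tank. If tank $k$ has conversion $T_k$ and only the flow $Q'\leq Q_k$ passes through it, then its state is
\begin{equation}
x_k+\left(1/Q'-1/Q_k\right)\kappa T_k,\label{bypass}
\end{equation}
and the other tanks are unaffected. A bypass stream is a mixture of influents and outflows of earlier tanks, which can be piped directly. A cascade with bypasses is thus a network with the same number of tanks.

\begin{corollary}\label{Corstable}
Let $r=1$, and let $\phi$ be quasiconcave and continuously differentiable where it is positive. If $\mathcal P$ is feasible with at most $s$ tanks, then the minimum over such networks is attained by a cascade whose steady state is locally exponentially stable for (\ref{dyn}).
\end{corollary}
\begin{proof}
The least volume of tank $k$ in a cascade is $(E_k-E_{k-1})/\phi(x_k)$, read as zero if $E_k=E_{k-1}$. This is lower semicontinuous on the compact set given by (\ref{cascade}) with $n=s$ and $E_s\in\Omega$. So a best cascade exists, and by Theorem~\ref{Thone} it is a best network. Remove the tanks with no conversion and pass their feeds downstream.

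In each remaining tank $\phi(x_k)>0$, so $x_k+t\kappa\geq0$ for small $t>0$ by (A1). We have $\nabla\phi(x_k)^{\top}\kappa\leq0$, because otherwise a small bypass would raise the rate and save volume. The Jacobian of (\ref{dyn}) is block triangular, with diagonal blocks $-(Q_k/V_k)I_m+\kappa\nabla\phi(x_k)^{\top}$. Each eigenvalue equals $-Q_k/V_k$ or $-Q_k/V_k+\nabla\phi(x_k)^{\top}\kappa$, and is negative.
\end{proof}

\subsection{Several reactions}\label{several}
Here we use a Slater-type condition.
\begin{itemize}
\item[(A3)] There is a $\bar T\in\Omega$ with $\bar\xi=\xout(\bar T)>0$.
\end{itemize}
A single, sufficiently large tank with conversion $\bar T$ is then feasible for $\PR$, so $\JR$ is finite.

\begin{theorem}\label{Thmulti}
Suppose that (A3) holds and that $w^{\top}\phi$ is quasiconcave for every $w\geq0$. Then the infimum of $\PR$ over cascades equals $\JR$.
\end{theorem}
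\begin{proof}
Take a feasible point of $\PR$. We first make all states positive. Add a tank that receives $\theta\Qin$ and has conversion $\theta\bar T$. It has state $\bar\xi$ and needs volume $O(\theta)$. Let it send $\theta|q_i|$ to tank $i$ and the rest to the outlet. Replace $q_i$, $T_i$, and $\xi_i$ by $(1-\theta)q_i$, $(1-\theta)T_i$, and $(1-\theta)\xi_i+\theta\bar\xi$. The balances still hold, and the total conversion $(1-\theta)T+\theta\bar T$ is in $\Omega$. An entry of $T_i$ is positive only if the same entry of $\phi(\xi_i)$ is, so by continuity the extra volume needed for (\ref{growthR}) vanishes as $\theta\to0$. At arbitrarily small cost, we may thus assume that all $\xi_i>0$ and all $V_i>0$. Let $H$ be the convex hull of the states.

Next, if $x'$ is in the convex hull of $\{\xi_i:i\in I\}$, there is a probability vector $\nu$ supported on $I$ with
\begin{equation}
\sum_i\nu_i\phi(\xi_i)\leq\phi(x').\label{natural}
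\end{equation}
Otherwise we could strictly separate $\phi(x')$ from the closed convex set $\mathrm{conv}\{\phi(\xi_i):i\in I\}+\R^r_+$. This would give $w\geq0$ with $w^{\top}\phi(x')<\min_{i\in I}w^{\top}\phi(\xi_i)$, contrary to quasiconcavity. Property (\ref{natural}) is known as natural quasiconcavity~\cite{Tanaka}.

Fix $\epsilon>0$. On $H$, $\phi$ is positive and uniformly continuous. Choose $0<\delta<1/s$ such that $\phi(x')\leq(1+\epsilon)\phi(x)$ for all $x,x'\in H$ with $\|x-x'\|\leq s\delta\,\mathrm{diam}\,H$. We construct the vectors of Lemma~\ref{key} backward from $\psi=\mathbf 1$, for which $A\psi=\Qout\geq0$.

Given $\psi\neq0$ with $a=A\psi\geq0$, let $I=\{i:a_i\geq\delta|a|\}$, which is nonempty. Let $x$ and $x'$ be the $a$-weighted averages of the states over all tanks and over $I$, respectively. Then $\|x-x'\|\leq s\delta\,\mathrm{diam}\,H$. With $\nu$ from (\ref{natural}), set
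\[
h=\delta|a|\min_i\frac{V_i}{A_{ii}},\qquad\psi'_i=\psi_i-\frac{h\nu_i}{V_i}.
\]
The off-diagonal entries of $A$ are nonpositive, so $(A\psi')_i\geq a_i-\delta|a|\nu_i\geq0$. Hence also $\psi'\geq0$. The cascade tank that corresponds to the step from $\psi'$ to $\psi$ has state $x$ and conversion
\[
h\sum_i\nu_iT_i/V_i\leq h\phi(x')\leq(1+\epsilon)h\phi(x).
\]
The volume $(1+\epsilon)h$ therefore suffices for it.

Each step lowers $\sum_iV_i\psi_i$ by $h$, so the values of $h$ sum to at most $V$. Either $\psi$ reaches zero, or $|a|\to0$ and hence $\psi\to0$. In the latter case we stop when $\psi$ is small and let it be $\psi^1$. The first tank then has its state in $H$ and an arbitrarily small conversion, so it needs volume at most $\epsilon$. The cascade has conversion $T$ and volume at most $(1+\epsilon)V+\epsilon$.
\end{proof}

Kinetics of the form (\ref{factor}) satisfy the hypothesis, because a product of two nonnegative concave functions is quasiconcave. For them the optimum can be computed.

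\begin{theorem}\label{Thmultisocp}
Suppose that (A3) and (\ref{factor}) hold. There is a constant $C$, independent of $\epsilon$, such that for all small $\epsilon$,
\[
J_2\leq\JR\leq J_2+C\epsilon\log(1/\epsilon).
\]
The upper bound is met by a cascade with $n$ tanks that is given explicitly by a solution of $\mathcal P_2$. In terms of $n$, the gap is $O(n^{-1}\log^2n)$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take a feasible point of $\PR$, and let $W$ be diagonal with $W_{ii}=V_i\omega(\xi_i)$. Set $\psi^0=0$, $\psi^n=\mathbf 1$, and
\[
\psi^k=(W+\Delta_kA)^{-1}W\psi^{k+1},\quad k=n-1,\dots,1.
\]
With $a^k=A\psi^k$, this definition gives
\[
(W+\Delta_kA)(\psi^{k+1}-\psi^k)=\Delta_ka^{k+1},\qquad W(\psi^{k+1}-\psi^k)=\Delta_ka^k.
\]
If $a^{k+1}\geq0$, the first identity yields $\psi^k\leq\psi^{k+1}$, and then the second yields $a^k\geq0$. Since $a^n=\Qout\geq0$ and $\psi^1\geq0$, Lemma~\ref{key} applies. Note that $a^k_i>0$ implies $\omega(\xi_i)>0$. By $T_i\leq W_{ii}g(\xi_i)$, the second identity, and Jensen's inequality,
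\begin{align*}
E_{k+1}-E_k&\leq\Delta_k\sum_ia^k_ig(\xi_i)\leq\Delta_kQ_kg(x_k),\\
\sum_i(\psi^{k+1}_i-\psi^k_i)V_i&\geq\Delta_k\sum_{i:\,a^k_i>0}\frac{a^k_i}{\omega(\xi_i)}\geq\frac{\Delta_kQ_k}{\omega(x_k)}.
\end{align*}
The first line shows feasibility for $\mathcal P_2$. Summing the second over $k$ shows that the objective is at most $V+\mathcal F(T)$.

\emph{Upper bound.} Take an optimal solution of $\mathcal P_2$. Let $\underline V_k=\Delta_kQ_k/\omega(x_k)$ for $1\leq k<n$, and $D_k=E_{k+1}-E_k$ for $0\leq k<n$. All constants below are independent of $\epsilon$ and $k$.

By the lower bound, $\sum_k\underline V_k\leq\JR-\min_\Omega\mathcal F$. Since $\omega$ is bounded on $\Xi$, we get $\sum_k\Delta_kQ_k=O(1)$. The flows $Q_k$ are nondecreasing and at most one, so for $1\leq k<n$,
\[
(1+\epsilon)^{n-k}Q_k=\Big(1+\sum_{l=k}^{n-1}\Delta_l\Big)Q_k\leq1+\sum_{l=k}^{n-1}\Delta_lQ_l=O(1).
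\]
Hence $\Delta_kQ_k=O(\epsilon)$ and $Q_1=O(\epsilon)$. It follows that $|D_k|=O(\epsilon)$, by the boundedness of $g$ on $\Xi$ for $k\geq1$ and by (\ref{L}) for $k=0$.

Let $\zeta=\bar\xi/2$. Choose $\theta=C_1\epsilon$, with a constant $C_1\geq1$, so that $\kappa D_k\geq-\theta\zeta$ for all $k$. For small $\epsilon$ we have $\theta\leq1/2$. Define a cascade with tanks $k=0,\dots,n-1$ by
\[
u'_k=(1-\theta)u_k+\theta\Qin,\qquad E'_k=(1-\theta)E_{k+1}+\theta\bar T.
\]
Its total conversion lies in $\Omega$, and by convexity it raises $\mathcal F$ by at most $O(\epsilon)$. Its flows are $Q'_k=(1-\theta)Q_k+\theta$ and
\[
M'_k=(1-\theta)(M_k+\kappa D_k)+2\theta\zeta\geq(1-\theta)M_k+\theta\zeta.
\]
Thus $x'_k\geq(1-\lambda_k)x_k+\lambda_k\zeta$, where $\lambda_k=\theta/Q'_k$ and the first term is absent if $Q_k=0$.

Nonnegative concave functions on $\R^m_+$ are nondecreasing and log-concave. So each $\phi_j$ is nondecreasing and log-concave, and $1/\phi_j$ is convex. Tank $0$ has $x'_0\geq\zeta$ and conversion $O(\epsilon)$, so it needs volume $O(\epsilon)$. For $k\geq1$, tank $k$ has conversion at most $D_k$. If $Q_k=0$, then $D_k=0$. Otherwise $D_k\leq\underline V_k\phi(x_k)$, and the tank needs volume at most
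\[
\max_j\frac{(D_k)_j}{\phi_j(x'_k)}\leq\underline V_k+\frac{\lambda_k|D_k|}{\min_j\phi_j(\zeta)}.
\]
Finally, (\ref{L}) gives $|E_{k+1}|+\epsilon\leq LQ_k+O(\epsilon)=O(Q'_k)$. Therefore
\[
\sum_k\lambda_k|D_k|\leq O(\epsilon)\sum_k\frac{|E_{k+1}|-|E_k|}{|E_{k+1}|+\epsilon}\leq O(\epsilon)\int_0^L\frac{dt}{t+\epsilon}=O(\epsilon\log(1/\epsilon)).
\]
Adding these contributions proves the bound. The last claim follows from $n\sim\epsilon^{-1}\log(1/\epsilon)$.
\end{proof}

It remains to pass from (\ref{growthR}) to (\ref{growth}). We say that the reactions are \emph{noncompeting} if $\phi$ is nondecreasing, and a species consumed by one reaction is not consumed by any other and does not affect the rate of any other. Such systems are monotone in reaction coordinates~\cite{Angeli}, and the next lemma is a comparison argument of a familiar kind; see, e.g.,~\cite{Schmitt}.

\begin{lemma}\label{tight}
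Suppose that the reactions are noncompeting and that a cascade satisfies (\ref{growthR}). With the same flows and volumes, there are conversions $E'_k\geq E_k$ that satisfy (\ref{cascade}) and (\ref{growth}).
\end{lemma}
\begin{proof}
We use induction on $k$, starting from $E'_0=0$ and omitting tanks with $Q_k=0$. Let $x(E)=(Bu_k+\kappa E)/Q_k$. Raising the entries of $E$ other than the $j$th lowers neither $\phi_j(x(E))$ nor any species consumed by reaction $j$. Let $E^*$ be the componentwise maximum of $E_k$ and $E'_{k-1}$, and let
\[
\mathcal Z=\{E\geq E^*:\ x(E)\geq0,\ E\leq E'_{k-1}+V_k\phi(x(E))\}.
\]
Both $E_k$ and $E'_{k-1}$ satisfy the last two conditions. For each $j$, compare $E^*$ with whichever of them has the same $j$th entry. This shows that $E^*\in\mathcal Z$.

The set $\mathcal Z$ is compact by (\ref{L}). Let $E'_k$ maximize $|E|$ over it. If the $j$th growth inequality were strict, then $\phi_j(x(E'_k))>0$, because $E'_k\geq E'_{k-1}$. By (A1), all species consumed by reaction $j$ would be present. We could then raise the $j$th entry slightly and stay in $\mathcal Z$, a contradiction.
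\end{proof}

\begin{corollary}\label{Cortight}
Suppose that the reactions are noncompeting and $\mathcal F$ is nonincreasing. Suppose also that $T\in\Omega$, $T'\geq T$, and $\xout(T')\geq0$ imply $T'\in\Omega$. Then Theorems~\ref{Thmulti} and~\ref{Thmultisocp} hold with $\mathcal P$ and $J$ in place of $\PR$ and $\JR$, with the same flows and volumes.
\end{corollary}
\begin{proof}
Lemma~\ref{tight} turns a feasible cascade for $\PR$ into one for $\mathcal P$ with no larger cost, and $\JR\leq J$.
\end{proof}

\subsection{Necessity}\label{necessity}
The role of quasiconcavity is that mixing two fast streams cannot produce a slow one. We now show that when it can, and further reaction does not repair the loss, cascades are not optimal.

\begin{theorem}\label{Thnec}
Let $b_0,b_1\in\R^m_+$ and $b_z=(1-z)b_0+zb_1$. Suppose that for some $w\geq0$ and $0<\lambda<1$,
\begin{equation}
\max\left\{w^{\top}\phi(b_\lambda+\kappa e):e\geq0,\ b_\lambda+\kappa e\geq0\right\}<\min_{l=0,1}w^{\top}\phi(b_l).\label{valley}
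\end{equation}
Then there are an instance of $\PR$, with two influents and linear $\mathcal F$, and a $c>0$ such that every cascade, with or without bypasses, costs at least $\JR+c$.
\end{theorem}
\begin{proof}
Scale $w$ so that $1$ lies strictly between the two sides of (\ref{valley}). Let the influents be $b_0$ and $b_1$, with flows $1-\lambda$ and $\lambda$. Let $\mathcal F(T)=-w^{\top}T$ and $\Omega=\{T\geq0:\xout(T)\geq0\}$. By compactness, there is a $\delta\in(0,1)$ such that $w^{\top}\phi<1$ at all states $b_z+\kappa e$ with $e\geq0$ and $|z-\lambda|<\delta$.

Take a cascade. A tank with $w^{\top}\phi<1$ makes a nonnegative contribution to the cost. Delete all tanks after the last one with $w^{\top}\phi\geq1$, or all tanks if there is none. This does not raise the cost. Let $u$ be the influent still in use. If $u\neq0$, let $z$ be the fraction of $b_1$ in it. By (\ref{bypass}), the last tank has a state of the form $b_z+\kappa e$ with $e\geq0$, so $|z-\lambda|\geq\delta$. Also, $\lambda=|u|z+(1-|u|)z'$ for some $z'\in[0,1]$. Hence the unused flow is $1-|u|\geq\delta$, and this also holds if $u=0$.

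Treat the unused part of each influent $b_l$ in a tank of its own, with conversion $t\phi(b_l)$ per unit of flow. By (A1), its state $b_l+t\kappa\phi(b_l)$ is nonnegative for small $t>0$. By continuity it needs volume $t+o(t)$ per unit of flow. Its cost per unit of flow is $t(1-w^{\top}\phi(b_l))+o(t)$. For a fixed small $t$, this is at most $-c_0<0$ for both influents, and we take $c=\delta c_0$.
\end{proof}

For $r=1$, let $\hat\phi(\xi)=\max\{\phi(\xi+t\kappa):t\geq0,\ \xi+t\kappa\geq0\}$. By (\ref{bypass}), this is the best rate that a bypass can give.

\begin{corollary}\label{Coriff}
(a) Let $r=1$. The infimum of $\mathcal P$ over cascades with bypasses equals $J$ for all influents, $\mathcal F$, and $\Omega$ if and only if $\hat\phi$ is quasiconcave.

(b) Suppose that $\phi(\xi+\kappa e)\leq\phi(\xi)$ whenever $e\geq0$ and both states are nonnegative. The infimum of $\PR$ over cascades equals $\JR$ for all data satisfying (A3) if and only if $w^{\top}\phi$ is quasiconcave for every $w\geq0$.
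\end{corollary}
\begin{proof}
(a) If $\hat\phi$ is quasiconcave, the proof of Theorem~\ref{Thone} gives $\hat\phi(x_k)\geq\phi(\xi_k)$. A bypass lets each tank with positive conversion run at the rate $\hat\phi(x_k)$, and the rest of that proof is unchanged. Otherwise, there are $b_0$, $b_1$, and $\lambda$ with $\hat\phi(b_\lambda)<\min_l\hat\phi(b_l)$. Move each $b_l$ along $\kappa$ to a point that attains $\hat\phi(b_l)$. This moves $b_\lambda$ along $\kappa$, which does not raise $\hat\phi(b_\lambda)$. Then (\ref{valley}) holds with $w=1$.

(b) Sufficiency is Theorem~\ref{Thmulti}. If some $w^{\top}\phi$ is not quasiconcave, then by continuity (\ref{valley}) holds for some $b_0,b_1>0$. The instance in Theorem~\ref{Thnec} satisfies (A3) with $\bar T=0$.
\end{proof}

\begin{example}[Two populations]\label{ex:two}
Let $\xi=[S^a,X^a,S^b,X^b]^{\top}$, where each population grows on its own substrate with unit yield at the rate $SX/(1+S)$. Take $b_0=[2,2,0,0]^{\top}$, $b_1=[0,0,2,2]^{\top}$, $\lambda=1/2$, and $w=\mathbf 1$. The right side of (\ref{valley}) is $4/3$. The left side is $2\max_{0\leq t\leq1}(1-t^2)/(2-t)=8-4\sqrt3<4/3$. So Theorem~\ref{Thmulti} does not extend to Monod reactions with separate variable biomasses, although each rate is quasiconcave.
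\end{example}

\subsection{Transient operation}\label{transient}
Finally, let $\phi$ be concave, and let the influents, flows, and volumes vary over periods $t=1,\dots,\tau$ of length $\Delta$. At the start of period $t$, tank $i$ receives the influent volumes $q_i(t)\geq0$ and the volume $U_{ji}(t)\geq0$ from each tank $j$, where $U_{ii}(t)$ is what it retains. We discretize the reaction with an implicit Euler step and relax it as before:
\begin{equation}
\begin{aligned}
V_i(t)&=\sum_jU_{ji}(t)+|q_i(t)|,\\
V_i(t)\xi_i(t)&=\sum_jU_{ji}(t)\xi_j(t-1)+B(t)q_i(t)+\kappa T_i(t),\\
0&\leq T_i(t)\leq\Delta V_i(t)\phi(\xi_i(t)).
\end{aligned}\label{trans}
\end{equation}
At the end of period $t$, tank $i$ discharges the volume $V_i(t)-\sum_jU_{ij}(t+1)\geq0$. We set $U(1)=U(\tau+1)=0$, so initial contents count as influents and final contents as discharge. The \emph{totals} of a schedule are, for each period, the sums over all tanks of the volumes, influents, conversions, discharged volumes, and discharged masses.

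\begin{theorem}\label{Thtrans}
The totals attainable under (\ref{trans}) with any number of tanks are exactly those attainable with $\tau$ unconnected fed-batch reactors, where reactor $k$ is emptied at the end of period $k$. These reactors are described by the convex constraints
\begin{gather*}
V^k(t)=V^k(t-1)+|q^k(t)|,\qquad M^k(t)=M^k(t-1)+B(t)q^k(t)+\kappa T^k(t)\geq0,\\
q^k(t)\geq0,\qquad0\leq T^k(t)\leq\Delta V^k(t)\,\phi\left(M^k(t)/V^k(t)\right),
\end{gather*}
for $1\leq t\leq k\leq\tau$, with $V^k(0)=0$ and $M^k(0)=0$.
\end{theorem}
\begin{proof}
The fed-batch reactors are a special case of (\ref{trans}). For the converse, we group the water by its discharge time, as in~\cite{Zwietering}. For a nonempty tank, let $\pi^t_i(t)$ be the fraction of its content that is discharged at the end of period $t$. For $k>t$, define $\pi^k_i(t)$ backward in time by
\[
V_i(t)\pi^k_i(t)=\sum_jU_{ij}(t+1)\pi^k_j(t+1).
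\]
By induction, $\sum_{k\geq t}\pi^k_i(t)=1$. Let $V^k(t)$, $M^k(t)$, $q^k(t)$, and $T^k(t)$ be the sums over nonempty tanks of $V_i(t)$, $V_i(t)\xi_i(t)$, $q_i(t)$, and $T_i(t)$, weighted by $\pi^k_i(t)$. All totals are preserved. Multiplying (\ref{trans}) by $\pi^k_i(t)$ and summing over $i$ gives the two balances, by the recursion for $\pi$, and the growth constraint, by Jensen's inequality.
\end{proof}

Any objective and constraints that are convex in the totals thus give a convex program with $O(\tau^2)$ blocks and no gap relative to (\ref{trans}). The constraints of each reactor are those of a cascade indexed by $t$. For noncompeting reactions, Lemma~\ref{tight} therefore makes the growth constraints tight. It changes no water volume and raises no discharged load $f^{\top}M^t(t)$ with $\kappa^{\top}f\leq0$.

\section{Examples}\label{app}
\subsection{The gradostat}
Let $\xi=[S,X]^{\top}$, $\kappa=[-1,y]^{\top}$, and $\phi=\mu SX/(k_{\rm M}+S)$. The influents contain no biomass and have substrate concentrations $\sigma_1>\dots>\sigma_p>0$. Let $P(Q)$, $0\leq Q\leq1$, be the substrate load of a flow $Q$ that is drawn from the strongest influents first. It is concave and piecewise linear, with slopes $\sigma_l$. We seek the least volume $J$ that converts a given load $0<T<P(1)$. Define
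\[
\Phi(E)=\max_{Q\leq1:\;P(Q)\geq E}\phi\left(\frac{P(Q)-E}{Q},\frac{yE}{Q}\right),\qquad S^*_l=\sqrt{k_{\rm M}^2+k_{\rm M}\sigma_l}-k_{\rm M}.
\]

\begin{corollary}\label{Corgrad}
The infimum of the volume over all networks is $J=\int_0^TdE/\Phi(E)$. It is approached by cascades that admit the influents in order of decreasing strength, hold the substrate at $S^*_l$ while influent $l$ is being admitted, and admit nothing while the substrate falls from $S^*_l$ to $S^*_{l+1}$.
\end{corollary}
\begin{proof}
Since $\phi$ increases with $S$, $\Phi(E)$ is the largest rate of any cascade tank with $E_k=E$. It is nonincreasing, because scaling down $(u_k,E_k)$ leaves the state unchanged. Every cascade thus has volume at least
\[
\sum_{k:\,E_k>0}\frac{E_k-E_{k-1}}{\Phi(E_k)}\geq\int_0^T\frac{dE}{\Phi(E)}.
\]
By Theorem~\ref{Thone}, every network satisfies the same bound by the integral.

The maximization in $\Phi(E)$ is equivalent to minimizing $Q+k_{\rm M}Q^2/(P(Q)-E)$, which is convex in $Q$. Let $S=(P(Q)-E)/Q$. Where $P$ has slope $\sigma_l$, the derivative is $(S^2+2k_{\rm M}S-k_{\rm M}\sigma_l)/S^2$, which has the sign of $S-S^*_l$. For fixed $Q$, $S$ decreases with $E$, so the least minimizer $Q(E)$ is nondecreasing in $E$. The corresponding influent vectors are then nondecreasing too, and every partition of $[0,T]$ defines a cascade whose volume is the Riemann sum above. Finally, $S=S^*_l$ if $Q(E)$ is inside the $l$th piece of $P$, and $S^*_{l+1}\leq S\leq S^*_l$ at the following breakpoint.
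\end{proof}

The concentration $S^*_l$ is the one that maximizes the productivity of a single chemostat fed with influent $l$ alone. For $p=1$, the corollary gives Bischoff's design~\cite{Bischoff}, a stirred tank followed by plug flow.

\subsection{Wastewater treatment}
Consider the kinetics of any one of the plants in~\cite{TRD}. There are four Monod reactions. One removes biochemical oxygen demand, and the other three form the chain
\[
\mathrm{NH}_4^+\to\mathrm{NO}_2^-\to\mathrm{NO}_3^-\to\emptyset.
\]
We let the biomass be a fifth state, produced with any nonnegative yields. Then (\ref{factor}) holds with $\omega=X$, and the reactions are noncompeting. The pollutant weights $f=[2,2,0.3,0.1,0]^{\top}$ of~\cite{TRD} satisfy $\kappa^{\top}f<0$, which gives (A2).

In $\mathcal P_2$, the volume of stage $k$ is represented by $\underline V_kM^X_k\geq\Delta_kQ_k^2$. The growth constraint of reaction $j$, whose maximum specific rate is $\mu_j$, is (\ref{persp}) with $Z=(E_{k+1}-E_k)_j/(\mu_j\Delta_k)$. So $\mathcal P_2$ is an SOCP with five cones per stage, for any number of influents.

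Let $\mathcal F$ be a positive multiple of $f^{\top}\xout(T)$, and let $\Omega$ impose upper limits on the oxygen demand and ammonia in the effluent. Suppose that (A3) holds. Then Corollary~\ref{Cortight} applies. The SOCP gives a lower bound for every network, and a cascade that obeys the true kinetics, meets the limits, and is within $O(n^{-1}\log^2n)$ of that bound.

\section{Conclusion}
When the volumes and interconnection are free, variable flow rates and variable biomass are compatible with convex optimization. Quasiconcavity reduces the search over all networks to a single line of tanks, and for the standard growth laws an SOCP finds a nearly optimal line together with a global lower bound.

Several questions remain. We do not know whether the logarithms in Theorem~\ref{Thmultisocp} are needed, or whether a cascade with $s$ tanks is optimal among networks with $s$ tanks when there are several reactions. Example~\ref{ex:two} shows that several Monod populations can require branched networks, and it would be useful to bound the number of branches. Biomass death and settlers are also outside the present model.

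\end{document}
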